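# Every Finite Approximation Ratio Requires Price-Independent State Graphs of Size $2^{n^{\Omega(1)}}$ in Plug-in Hybrid Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arslan, Yıldız and Karaşan approximate the minimum cost path of a plug-in hybrid electric vehicle (PHEV) by a shortest path in a graph of discretized energy levels. That graph does not depend on the prices, and its arc costs are affine in the prices with nonnegative coefficients. We construct an acyclic road network with $n$ nodes on which every graph with these two properties needs $2^{n^{\Omega(1)}}$ arcs to guarantee any finite approximation ratio over all prices, whatever its states represent. The distances in this network have $O(b)$ bits, where $b=n^{\Theta(1)}$. On the same network, every $(\min,+)$ dynamic program of size $S$ and ratio $\alpha$ satisfies $\log S\cdot\log(\alpha n)=\Omega(b/\log b)$. A scaling method matches this trade-off up to logarithmic factors for $n^6\le S\le 2^b$. Both lower bounds follow from one communication bound, which also shows that deciding whether the open stations permit the trip takes monotone circuit depth $\Omega(b/\log b)$. No complexity assumption is used.

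*Keywords:* plug-in hybrid electric vehicles, minimum cost path, dynamic programming, lower bounds, communication complexity

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) can cover each mile with electricity or with gasoline. Its cheapest trip therefore depends on the route, on the two energy levels, and on the prices along the way. Arslan et al. (2015) formalized this as the minimum cost path problem for PHEVs (MCPP-PHEV). They proved it NP-hard by a reduction from the shortest weight-constrained path problem (SWCPP). Their dynamic programming heuristic, DH, rounds both energy levels to a grid and finds a shortest path in the resulting graph of states.

Prices enter this graph only through its arc costs, so the graph can be built once and reused. For a vehicle with one energy source, small graphs of this kind are exact. The gas station algorithm of Khuller et al. (2007) needs $O(n^2)$ pairs of a node and a fuel level, and these can be listed without knowing the prices. An electric vehicle that switches batteries needs one state per station. We ask how far DH can be improved by a better choice of states, even if a very poor guarantee is acceptable.

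Pseudo-polynomial and approximation algorithms for related PHEV models were given by Chau et al. (2016) and Nejad et al. (2017). The SWCPP has a fully polynomial approximation scheme, which rounds the costs after seeing them (Hassin 1992). Hardness of approximation for the SWCPP thus cannot answer our question. Neither can the usual knapsack networks, which are chains of binary choices. Feasibility there is essentially a weighted threshold function, and such functions have monotone formulas of quasi-polynomial size (Beimel and Weinreb 2006). Such a formula yields a state graph of quasi-polynomial size and finite ratio.

Jukna and Seiwert (2020) proved the first superpolynomial lower bounds for approximate $(\min,+)$ dynamic programs; see Kluk and Nederlof (2025) for recent bounds on exact ones. Their bound for arbitrary finite ratios comes from the monotone circuit size of the feasibility function, which is polynomial on our instances. The closest result on monotone depth is due to de Rezende et al. (2020). They pack many equalities into one large number, and apply a rank method to pebbling formulas to separate monotone real formulas from monotone Boolean formulas. We also pack equalities into numbers. Our function, however, is a plain threshold on the weight of a path, and our proof is an adversary argument.

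The contributions are as follows.

- We give explicit MCPP-PHEV instances on which a price-independent state graph with any finite ratio has $2^{n^{\Omega(1)}}$ arcs.
- On these instances, we determine the trade-off between the logarithms of size and ratio of $(\min,+)$ programs, up to logarithmic factors. At polynomial size, the best ratio is $2^{n^{\Theta(1)}}$.
- We show that testing whether a subgraph of a fixed weighted acyclic graph has a path within a weight budget can require monotone depth $n^{\Omega(1)}$, although polynomial monotone size always suffices.

## 2. Price-Independent Methods for the MCPP-PHEV

The vehicle has a battery and a tank, each with a range of one mile, and it may divide any distance between them. At a switching station it may take a full battery, paying the local unit price for the charge gained. It travels from $s$ to $t$ with given initial levels and required final levels. An *instance* fixes everything except the price vector $c$, and $\mathrm{OPT}(c)$ is the minimum cost. Logarithms are to base 2.

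**Definition 1.** *A **state graph** is a directed graph with a start and an end, whose arcs are labeled by affine functions of $c$ with nonnegative coefficients. Its size is its number of arcs. Its value $\mathrm{val}(c)$ is the length of a shortest path from start to end.*

The states need not correspond to locations or energy levels, and a path may mention stations repeatedly and in any order. The graph used by DH is a state graph, with parallel arcs for its four kinds of transition.

**Definition 2.** *A **pure dynamic program** of size $S$ is a sequence of $S$ values. Each is a price, a nonnegative constant, or the minimum or the sum of two earlier values. The last one is $\mathrm{val}(c)$.*

Both objects may depend arbitrarily on the instance. Either has *ratio* $\alpha$ if $\mathrm{OPT}(c)\le \mathrm{val}(c)\le\alpha\,\mathrm{OPT}(c)$ for all positive $c$.

### 2.1. Relay Instances

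We use a variant of the transformation of Arslan et al. (2015). Let $H$ be an acyclic graph with $m$ arcs, possibly parallel, and distinct nodes $s,t$. Let the arc weights $\omega_e$ and the budget $W$ be integers in $[0,2^b)$. An $s$–$t$ path $P$ is *light* if $\omega(P)\le W$, and *heavy* otherwise. We assume that a light path exists, and put
$$F(c)=\min\{c(P): P\text{ is light}\}.$$

**Definition 3.** *Let $\delta=4^{-b}$. The **relay instance** of $H$ places a switching station with price $c_e$ on each arc $e$, at distance $1/2$ from its tail and $1/2+\delta\omega_e$ from its head. There are no other stations. The vehicle starts with half a battery and $\delta W$ gasoline, and must finish with at least half a battery.*

**Proposition 1.** *A route is feasible if and only if it is light. Every feasible plan switches at every station on its route, and $(1-2^{-b})F(c)\le\mathrm{OPT}(c)\le F(c)$.*

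*Proof.* The stations cut a route $P=(e_1,\dots,e_k)$ into legs of lengths
$$\tfrac12,\quad 1+\delta\omega_{e_1},\quad\dots,\quad 1+\delta\omega_{e_{k-1}},\quad \tfrac12+\delta\omega_{e_k}.$$
Electricity covers at most $\frac12,1,\dots,1,\frac12$ of these legs. The route thus needs at least $\delta\omega(P)$ gasoline and must be light.

The charge on arrival at a station is at most the gasoline used on the preceding leg. The charge on departure is at least one minus the gasoline used on the next leg. Each purchase is therefore at least $1-\delta W>1-2^{-b}$. Conversely, a light route can be driven by buying one unit at each of its stations. □

Hassin's scheme, applied to $F$, therefore solves relay instances within $(1+\varepsilon)/(1-2^{-b})$ in polynomial time.

The *feasibility function* of an instance takes one bit per station, saying whether it is open, and tells whether the trip is possible. By Proposition 1, it tests for a light path of open arcs. A *monotone circuit* consists of two-input AND and OR gates.

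**Theorem 1.** *For every integer $L\ge2$ there is an explicit relay instance $I_L$, with $n=\Theta(L^7\log^2L)$ nodes and $b=\Theta(L\log L)$, such that:*

*(a) every monotone circuit for its feasibility function has depth greater than $L/4$;*

*(b) every state graph with a finite ratio has size at least $2^{(1/2-o(1))\sqrt L}$;*

*(c) every pure dynamic program of size $S$ and ratio $\alpha$ satisfies $\log S\cdot\log(\alpha n)=\Omega(L)$.*

For large $L$, the bound in (b) exceeds $2^{n^{1/15}}$.

**Theorem 2.** *For every relay instance and every integer $1\le k\le b$, there is a pure dynamic program of size $O(2^kbm^4)$ and ratio $2m^{\lceil b/k\rceil}$. The feasibility function has a monotone circuit of size $O(bm^4)$.*

### 2.2. Extensions

The extended problem of Arslan et al. (2015) adds depreciation, stopping and battery degradation costs. On a relay instance these change the optimum by an amount that is bounded independently of $c$.

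Take a state graph or pure dynamic program with ratio $\alpha$ for either problem. Multiply the prices by a common factor, divide the values by it, and let the factor tend to infinity. This sets all constant terms to zero. By Proposition 1 and continuity, the resulting object satisfies
$$F(c)/2\le \mathrm{val}(c)\le\alpha F(c)\qquad\text{for all }c\ge0. \tag{1}$$
Our lower bounds use only (1), so they also hold for the extended problem.

### 2.3. The Hard Instance

Let $C_0$ be the absolute constant of Lemma 1 below, and set
$$K=20L,\qquad \mu=2560K,\qquad w=2\mu+1,\qquad q=\lceil 2048\,C_0KL\log(KL)\rceil .$$

An *array* $a$ has rows $j=1,\dots,L+1$, numbered from the top, and columns $p=1,\dots,K$. Each cell $a_{jp}$ holds a *digit* in $\{0,\dots,2\mu\}$ and a *tag* in $\{1,\dots,q\}$. By convention, row 0 has tag 1 in every column. Each column is read as a number in base $w$:
$$\omega(a)=\sum_{p=1}^K\sum_{j=1}^{L+1}w^{L+1-j}\,\mathrm{dig}(a_{jp}),\qquad W=K\mu\sum_{j=1}^{L+1}w^{L+1-j}.$$

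For each column $p$, the graph $H$ has a node $(p,0,1)$ and nodes $(p,j,u)$ for all rows $j\ge1$ and tags $u$. For every digit $d$, an arc of weight $dw^{L+1-j}$ runs from each node $(p,j-1,u)$ to each node $(p,j,u')$. We merge all nodes $(p,L+1,u)$ with $(p+1,0,1)$, or into $t$ if $p=K$, and let $s=(1,0,1)$.

The $s$–$t$ paths correspond bijectively to the arrays, with the same weights, and we identify the two. Every such path has $\ell=K(L+1)$ arcs, and $m=\Theta(\ell wq^2)$. Let $I_L$ be the relay instance of $H$, with $b=\lceil\log(Kw^{L+1})\rceil$. It has the size stated in Theorem 1.

**Definition 4.** *An ordered pair of arrays $(a,y)$ has a **conflict** at $(j,p)$ if*
$$\mathrm{tag}(a_{j-1,p})=\mathrm{tag}(y_{j-1,p}),\qquad a_{jp}\ne y_{jp},\qquad \mathrm{dig}(a_{jp})\le\mathrm{dig}(y_{jp}).$$

For fixed $y$, this condition depends only on the arc that $a$ uses for the cell $(j,p)$. We call the arcs that satisfy it *closed by $y$*.

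**Proposition 2.** *If $y$ is heavy, every light path contains an arc closed by $y$.*

*Proof.* Suppose $(a,y)$ has no conflict. In each column, either $a$ equals $y$, or $a$ has the larger digit in the first cell where they differ. Hence $\omega(a)\ge\omega(y)>W$. □

## 3. The Conflict Game

Alice receives a light array $a$, and Bob receives a heavy array $y$. They exchange bits according to a deterministic protocol. The transcript must determine a column in which $(a,y)$ has a conflict.

**Theorem 3.** *Every protocol for this game uses more than $L/4$ bits on some input.*

The adversary keeps many pairs of inputs that agree in the upper rows and have conflicts in at most two columns. After each bit, it moves the conflicts to a higher row and regains a wide choice of these columns. It removes the old conflicts by making the players' tags differ. Columns about which too much is known are left as they are.

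Keeping a set of inputs common to both players is an idea of Edmonds et al. (2001). The partition in Lemma 4 is modeled on the density-restoring partitions of Göös et al. (2017). Lovett et al. (2022) previously used spread families for communication lower bounds.

### 3.1. Two Tools

A random set $A$ is *$R$-spread* if $\Pr(T\subseteq A)\le R^{-|T|}$ for every set $T$. The following result is due to Alweiss et al. (2021) and Frankston et al. (2021). We use the form in Mossel et al. (2022, Theorem 1.2).

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Let $A$ be an $R$-spread subset of a finite set, of size at most $k$, where $k\ge2$. Select each element independently with a common probability of at least $C_0(\log k)/R$. With probability at least $0.9$, the selection contains a set in the support of $A$.*

The second tool is a counting fact, proved in the Appendix.

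**Lemma 2.** *Let $Q$ be a set of $k\ge 9K/10$ columns, and let $\sigma$ be an integer with $|\sigma-k\mu|\le k\mu/9$. Let $\Theta$ be the set of vectors in $\{0,\dots,2\mu\}^Q$ with sum $\sigma$. For $i\in Q$, let $\lambda^i$ have entry $-(k-1)$ at $i$ and entry $1$ elsewhere.*

*Given $\Gamma\subseteq\Theta$, call $\theta\in\Gamma$ **interior** if, for at least $K/2$ indices $i$, there are integers $z,z'\ge1$ with $\theta+z\lambda^i\in\Gamma$ and $\theta-z'\lambda^i\in\Gamma$. Then at most $|\Theta|/32$ members of $\Gamma$ are not interior.*

### 3.2. Variants and Positions

Let $\Omega$ be the set of arrays in which each of the rows $1,\dots,L$ has digit sum $K\mu$, and every cell of row $L+1$ has digit $\mu$ and tag 1. All these arrays have weight $W$.

A *coloring* makes each triple (row, column, tag) red, blue or uncolored. A tag in an array takes the color of its triple. An array is *uncolored* if all its tags are.

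**Definition 5.** *Let $x\in\Omega$ and $0\le r\le L$. An array $a$ is an **upper $r$-variant** of $x$ with **exception** $i$ if every column $p$ has a row $f_p\in\{r+1,\dots,L+1\}$ such that, in this column:*

- *$a$ agrees with $x$ in all rows $j<f_p$;*
- *the tags of $a$ are red in all rows $j\ge f_p$;*
- *if $p\ne i$, the digit of $a$ in row $f_p$ is larger than that of $x$.*

*A **lower $r$-variant** is defined in the same way, with blue in place of red and smaller in place of larger.*

An $r$-variant is also an $(r-1)$-variant. It remains a variant when more triples are colored.

**Lemma 3.** *Let $a$ be an upper and $y$ a lower variant of an uncolored array $x$. If $p$ is the exception of neither, then $(a,y)$ has no conflict in column $p$.*

*Proof.* Let $f$ and $g$ be the rows that Definition 5 provides for $a$ and $y$ in column $p$, and let $h=\min(f,g)$. Above row $h$ the two arrays agree. In row $h$, the digit of $a$ exceeds that of $y$. In every row $j\ge h$, the two tags are red and uncolored, uncolored and blue, or red and blue. They differ in each case, which excludes a conflict below row $h$. □

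A *cylinder of height $r$ with frozen set $D$* consists of all members of $\Omega$ that agree with a given member in rows $1,\dots,r$ and in all columns of $D$.

**Definition 6.** *Let $X$ and $Y$ be sets of arrays. A **position** of height $r$ for $(X,Y)$ consists of a coloring, a nonempty set $Z\subseteq\Omega$ of uncolored arrays, and a number $B\ge4^{r-L}$, such that:*

*(i) $|Z\cap C|\le B\,2^{|D|}|C|$ for every $D$ and every cylinder $C$ of height $r$ with frozen set $D$;*

*(ii) every $x\in Z$ has upper $r$-variants in $X$ for at least $K/4$ different exceptions, and lower $r$-variants in $Y$ for at least $K/4$ different exceptions.*

*The position is **strong** if (ii) holds with $K/2$ in place of $K/4$. Its **potential** is $\varphi=|Z|/(B|\Omega|)$.*

Condition (i) passes to subsets of $Z$. It also passes to smaller heights, since a cylinder of height $r-1$ is a disjoint union of cylinders of height $r$ with the same frozen set. Summing (i) over the cylinders with $D=\emptyset$ gives
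$$\varphi\le1. \tag{2}$$

### 3.3. Moving Up One Row

**Lemma 4.** *Suppose $(X,Y)$ has a position of height $r\ge1$ and potential $\varphi$. Then it has a position of height $r-1$ that either has potential at least $2\varphi$, or is strong and has potential at least $\varphi/4$.*

*Proof.* **Step 1: Partition.** Start with $Z_0=Z$. While some cylinder $C$ of height $r-1$, with some frozen set $D$, satisfies
$$|Z_0\cap C|>\tfrac14B\,2^{|D|}|C|, \tag{3}$$
remove the *piece* $U=Z_0\cap C$ from $Z_0$. If at least half of $Z$ remains at the end, then $Z_0$ and $B/4$ give the first alternative. Assume from now on that the pieces contain at least half of $Z$.

Fix a piece $U$, with its $C$ and $D$, and put $\beta=B2^{|D|}$. By (3), $2^{|D|}<4/B\le4^L$, so $|D|<K/10$. Let $Q$ be the set of the other columns. Call the cells $(j,p)$ with $r\le j\le L$ and $p\in Q$ *free*.

Let $\Theta$ be the set of digit vectors that members of $C$ have on $Q$ in row $r$. It consists of all vectors with a certain sum, which differs from $|Q|\mu$ by at most $|D|\mu\le|Q|\mu/9$. Lemma 2 therefore applies to $\Theta$.

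Split $C$ and $U$ into parts $C_\theta$ and $U_\theta$ according to this vector. The constraints defining $\Omega$ concern separate rows, so $|C_\theta|=|C|/|\Theta|$. Each $C_\theta$ is a disjoint union of cylinders of height $r$ with frozen set $D$. Hence (i) gives
$$|U_\theta|\le\beta|C_\theta|=\beta|C|/|\Theta|. \tag{4}$$
Call $\theta$ *popular* if $|U_\theta|\ge\beta|C_\theta|/32$.

**Step 2: Popular parts are spread.** For $x\in C$, let $A(x)$ be the set of triples (row, column, tag) in its free cells. Let $T$ be a nonempty set of triples in distinct free cells, and let $D'$ be the set of their columns.

Tags in free cells are unconstrained in $C_\theta$. The set $\{x\in C_\theta:T\subseteq A(x)\}$ thus has size $q^{-|T|}|C_\theta|$. It is a disjoint union of cylinders of height $r$ with frozen set $D\cup D'$, and $|D'|\le|T|$. For popular $\theta$, condition (i) yields
$$|\{x\in U_\theta:T\subseteq A(x)\}|\le\beta(2/q)^{|T|}|C_\theta|\le(64/q)^{|T|}|U_\theta|.$$
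No other nonempty $T$ is contained in any $A(x)$. So $A(x)$ is $(q/64)$-spread when $x$ is uniform in $U_\theta$. It consists of at most $KL$ triples, all uncolored.

**Step 3: Coloring.** Let $\eta=1/(16KL)$. Independently for each uncolored triple in rows $1,\dots,L$, color it red with probability $\eta$, blue with probability $\eta$, and otherwise leave it uncolored. The same random coloring serves all pieces.

Call $\theta$ *good* if $U_\theta$ has a member whose free tags are all red and a member whose free tags are all blue. By the choice of $q$, Lemma 1 applies to a popular part with selection probability $\eta/2$. A selection with probability $\eta$ can be coupled to contain two independent selections with probability $\eta/2$. Each color therefore fails with probability at most $0.01$. A popular $\theta$ fails to be good with probability at most $0.02<1/32$.

Keep $x\in U_\theta$ if it is still uncolored and $\theta$ is an interior member of the set of good vectors. We bound the losses from $U$ as follows.

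- Unpopular vectors account for at most $\beta|C|/32$ arrays.
- Popular vectors that are not good account for at most $\beta|C|/32$ in expectation, by (4).
- Good vectors that are not interior account for at most $\beta|C|/32$, by (4) and Lemma 2.
- At most $2\eta KL|U|=|U|/8$ arrays receive a color, in expectation.

By (3), $\beta|C|<4|U|$, so the expected total loss is at most $|U|/2$. Summing over the pieces, we can fix a coloring for which the set $Z'$ of kept arrays has size at least $|Z|/4$.

**Step 4: New variants.** Let $x\in U_\theta$ be kept, and let $i$ be one of the at least $K/2$ indices that make $\theta$ interior. Some $\theta'=\theta+z\lambda^i$ with $z\ge1$ is good. Choose $x'\in U_{\theta'}$ whose free tags are all red. Since $x'\in Z$ and $K/4>|D|$, condition (ii) provides an upper $r$-variant $a\in X$ of $x'$ with its exception outside $D$.

We claim that $a$ is an upper $(r-1)$-variant of $x$ with exception $i$.

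- Let $p\in D$. The arrays $x$ and $x'$ agree in this column, and $p$ is not the old exception. The old row $f_p$ still satisfies Definition 5.
- Let $p\in Q$, and take $r$ as the new $f_p$. The array $a$ agrees with $x'$ in rows $1,\dots,r$, and hence with $x$ above row $r$. Its tags are red from row $r$ on: above the old $f_p$ they are free tags of $x'$, and from the old $f_p$ on they were already red. If $p\ne i$, its digit in row $r$ is $\theta'_p>\theta_p$.

This proves the claim. Using $\theta-z'\lambda^i$ and blue tags gives a lower $(r-1)$-variant in $Y$ with exception $i$. Thus $Z'$, the new coloring and the unchanged $B$ form a strong position of height $r-1$, with potential at least $\varphi/4$. □

### 3.4. Proof of Theorem 3

Suppose a protocol always uses at most $L/4$ bits. The inputs consistent with a partial transcript form a product $X\times Y$. We extend the transcript while keeping a strong position for $(X,Y)$.

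Initially, $X$ and $Y$ contain all light and all heavy arrays. Take $Z=\Omega$, $r=L$ and $B=1$. In row $L+1$, color tag 2 red and tag 3 blue, and leave all other triples uncolored. For $x\in\Omega$ and any column $i$, change the last row of $x$ in two ways:

- Use tag 2 throughout, digit $\mu-K$ in column $i$, and digit $\mu+1$ elsewhere. This is an upper variant of weight $W-1$.
- Use tag 3 throughout, digit $\mu+K$ in column $i$, and digit $\mu-1$ elsewhere. This is a lower variant of weight $W+1$.

The initial position is thus strong, with potential 1.

Suppose Alice sends the next bit, which splits $X$ into two parts. The case of Bob is symmetric. Each $x\in Z$ retains at least $K/4$ exceptions in one of the parts. Choose a part that serves at least half of $Z$, and restrict $Z$ accordingly. This gives a position with at least half the previous potential. Then apply Lemma 4 repeatedly until its second alternative occurs.

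We check that the height stays positive. While the $k$th bit is being processed, there have been $k$ restrictions and $k-1$ uses of the second alternative. If the first alternative has occurred $d$ times, then (2) gives $2^d\,2^{-k}\,4^{-(k-1)}\le1$, so $d\le3k-2$. The height has thus dropped by at most $4k-3<L$. Lemma 4 is always applicable, and its second alternative eventually occurs.

At the end, the transcript names a column $p$. Take $x\in Z$, with an upper variant $a\in X$ and a lower variant $y\in Y$ whose exceptions differ from $p$. The input $(a,y)$ produces this transcript. By Lemma 3 it has no conflict in column $p$, a contradiction. □

## 4. Solution Techniques and Their Limits

We now turn each kind of solution method into a protocol. *Bob's prices* are 1 on the arcs closed by $y$ and 0 elsewhere. By Proposition 2 and (1), $\mathrm{val}>0$ at these prices. A closed arc on Alice's path identifies a conflict.

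### 4.1. Feasibility Tests and State Graphs

*Proof of Theorem 1(a).* We use the protocol of Karchmer and Wigderson (1990). The circuit accepts the arcs of Alice's path and rejects the arcs left open by Bob. Starting at the output, the players stay on a gate that is true for Alice and false for Bob. Alice selects an input of each OR gate, and Bob selects an input of each AND gate. They reach a closed arc on Alice's path with one bit per gate. Theorem 3 gives the bound. □

*Proof of Theorem 1(b).* Let the state graph have size $S$. Alice sets the prices to 0 on her path and to 1 elsewhere. By (1) the value is zero. Hence the state graph has a simple path from start to end whose labels involve only her stations.

Bob marks the states that are reachable from the start at zero cost under his prices. The start is marked and the end is not. The players perform a binary search on Alice's state path, in the manner of Savitch (1970). In each round she names an arc, and he says whether its head is marked. After $\lceil\log S\rceil$ rounds, she can name an arc from a marked state to an unmarked one.

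The label of this arc is positive at Bob's prices, so it involves a closed station. That station is on Alice's path, and Bob announces its column. By Theorem 3,
$$(\lceil\log S\rceil+1)^2+\lceil\log K\rceil>L/4. \qquad\square$$

### 4.2. Pure Dynamic Programs

A *derivation* of a program is a tree obtained by unfolding its last value, keeping both arguments of each sum and one argument of each minimum. The value of the program is the smallest sum of the leaves of a derivation.

*Proof of Theorem 1(c).* Alice sets the prices to 1 on her path and to $\alpha\ell+1$ elsewhere. By (1) the value is at most $\alpha\ell$. She can thus fix a derivation with at most $\alpha\ell$ price leaves, all of them stations on her path.

Call a node of this tree *positive* if its value in the program is positive at Bob's prices. The root is positive, and every positive internal node has a positive child. The constants are zero, so a positive leaf is a closed station.

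The players search for such a leaf by the usual tree separator argument (cf. Hyafil 1979). Alice keeps a positive node $g$. A price leaf below $g$ is *active* unless it lies in the subtree of a node already reported to be zero. Following positive children from $g$ shows that some active leaf is positive.

Suppose there are $k\ge2$ active leaves. Alice descends from $g$, always to a child with the most active leaves, until she reaches a node with at most $2k/3$ of them. It has more than $k/3$. She names its place in the program, and Bob says whether it is positive. If it is, it becomes the new $g$. In either case, at most $2k/3$ leaves remain active.

After at most $\log_{3/2}(\alpha\ell)$ rounds, one active leaf remains. The players pad the exchange to a fixed number of rounds, and Alice announces the column of this leaf. By Theorem 3,
$$(\lceil\log S\rceil+1)\log_{3/2}(\alpha\ell)+\lceil\log K\rceil>L/4 .$$
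Since $K\le\ell\le n$, the claim follows. □

### 4.3. A Scaling Program

We reveal the weights $k$ bits at a time and discard arcs that lie on no sufficiently light path. The remaining paths have nearly equal weights, so residues suffice to compare them with the budget. The use of reduced weights follows Gabow (1985).

*Proof of Theorem 2.* Let $R=2^k$ and $h=\lceil b/k\rceil$. For $0\le i\le h$, put
$$\omega^i_e=\lfloor\omega_e/R^i\rfloor,\qquad W^i=\lfloor W/R^i\rfloor,\qquad \Delta_i(P)=\omega^i(P)-W^i .$$
All paths in this proof run from $s$ to $t$, and so have at most $m$ arcs. The definitions give three facts.

1. If $P$ is light, then $\Delta_i(P)\le0$ for every $i$.
2. If $\Delta_0(P)\le0$, or $\Delta_i(P)\le-m$ for some $i$, then $P$ is light.
3. $\Delta_h(P)=0$ and $|\Delta_i(P)-R\Delta_{i+1}(P)|\le Rm$.

Let $\bar\Delta_i(P)$ be the representative of $\Delta_i(P)$ modulo $4Rm^2+1$ in $[-2Rm^2,2Rm^2]$. Let $E_h$ be the set of open arcs. For $i=h-1,\dots,0$, let $E_i$ be the union of the paths $P\subseteq E_{i+1}$ with $\bar\Delta_i(P)\le0$. The test $T_i$ succeeds if some path $P\subseteq E_{i+1}$ has $\bar\Delta_i(P)\le-m$, with $-m$ replaced by 0 when $i=0$.

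We claim that if all tests with index above $i$ fail, then $E_{i+1}$ contains every open light path, and every path in $E_{i+1}$ has $|\Delta_{i+1}|\le m^2$. This is clear for $i=h-1$. Whenever it holds, fact 3 gives $\bar\Delta_i=\Delta_i$ on the paths in $E_{i+1}$. By fact 1, all open light paths then survive in $E_i$.

Suppose also that $i\ge1$ and $T_i$ fails. All paths in $E_{i+1}$ then have $\Delta_i>-m$. If $E_i$ is empty, there is nothing more to prove. Otherwise, let $\pi(v)$ be the $\omega^i$-distance from $s$ to $v$ in $E_{i+1}$, so that $W^i-m<\pi(t)\le W^i$. The reduced weights $\omega^i_e+\pi(u)-\pi(v)$ of the arcs $e=(u,v)$ on a path $P\subseteq E_{i+1}$ are nonnegative and sum to $\omega^i(P)-\pi(t)$. This sum is less than $m$ when $\Delta_i(P)\le0$. Every arc of $E_i$ thus has reduced weight less than $m$, and every path in $E_i$ has $\Delta_i\le m^2$. The claim follows by induction.

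By fact 2, the first test to succeed is witnessed by a light path. If an open light path exists and no earlier test succeeds, then $T_0$ does. Hence the OR of the tests is the feasibility function.

Each test, and each statement "$e\in E_i$", is a reachability question in an acyclic graph with $O(Rm^3)$ arcs. The nodes of that graph record a node of $H$, a residue, and whether $e$ has been used. An arc is present when the underlying arc of $H$ lies in $E_{i+1}$. Evaluating reachability in topological order gives a monotone circuit of total size $O(Rhm^4)$. For $k=1$, this proves the second assertion.

Eliminate the constant false from the circuit. Then replace OR by minimum, AND by sum, true by 0, and the input for $e$ by $c_e$. The circuit accepts the set of price leaves of any derivation, so this set contains a light path. Hence $\mathrm{val}\ge F\ge\mathrm{OPT}$.

The circuit also accepts a cheapest light path $P$, which gives a derivation with all its price leaves in $P$. A derivation of one reachability question uses at most $m$ statements of the preceding level. There are thus at most $m^h$ price leaves, and $\mathrm{val}\le m^hF\le2m^h\,\mathrm{OPT}$. □

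### 4.4. Insights

**Corollary 1.** *Let $\alpha(S)$ be the infimum of the ratios of pure dynamic programs of size at most $S$ on $I_L$. For large $L$ and $n^6\le S\le2^b$,*
$$\Omega\!\left(\frac{b}{\log b\,\log S}\right)\le\log\bigl(n\,\alpha(S)\bigr)\le O\!\left(\frac{b\log b}{\log S}\right).$$

*Proof.* The lower bound is Theorem 1(c). For the upper bound, apply Theorem 2 with $k=\lfloor(\log S)/7\rfloor$. Since $b=o(n)$ and $m\le n$, the size is at most $S^{1/7}n^5\le S$. Finally, $\log n=O(\log b)$. □

A uniform grid of $W+1$ gasoline levels computes $F$ with $O(2^bm)$ operations. By Theorem 1(c), accepting any polynomial ratio in a pure dynamic program can reduce this exponent on $I_L$ by at most a factor $O(\log^2b)$.

The restriction to minima and sums matters in part (c). Replacing AND by maximum in the circuit of Theorem 2 computes the smallest possible highest price on a light path. Multiplying this by $m$ gives ratio $2m$ at polynomial size.

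## 5. Conclusion

With one energy source, a polynomial state graph can be prepared once and is exact for all prices. With two, no choice of polynomially many states and arcs guarantees even a finite ratio on every network. Rounding after the prices are known avoids this obstacle on our instances, although it gives up a fixed graph with affine arc costs.

These are worst-case results, which use finely specified distances and widely varying prices. They do not conflict with the good performance of DH reported on road data. We have not closed the gap for state graphs of finite ratio on $I_L$, whose minimum size lies between $2^{\Omega(\sqrt{b/\log b})}$ and $2^{O(b)}$. Our construction also does not cover planar networks.

## Appendix. Proof of Lemma 2

Fix a coordinate $p$ and a value $v>3\mu/2$. Every $\theta\in\Theta$ has mean at most $10\mu/9$. At most $20k/27$ of its coordinates exceed $3\mu/2$, so at least $k/4$ do not.

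If $\theta_p=v$, choose a coordinate $p'$ with $\theta_{p'}\le3\mu/2$ and an integer $1\le z\le\mu/2$, and move $z$ units from $p$ to $p'$. The result lies in $\Theta$. Together with $p'$, it determines $z$ and $\theta$. Therefore
$$|\{\theta\in\Theta:\theta_p=v\}|\cdot\frac k4\cdot\frac\mu2\le k|\Theta|,$$
and at most a fraction $8/\mu$ of $\Theta$ has $\theta_p=v$. Replacing every entry $d$ by $2\mu-d$ gives the same bound for $v<\mu/2$.

Now fix $i\in Q$. If $\theta\in\Theta$ and $\theta+\lambda^i\notin\Theta$, then $\theta_p=2\mu$ for some $p\ne i$, or $\theta_i\in\{0,\dots,k-2\}$. These are fewer than $2K$ events of the kinds just bounded. Every line $\theta+\mathbb Z\lambda^i$ that meets $\Theta$ has a last point in $\Theta$. There are thus at most $16K|\Theta|/\mu$ such lines.

Call $(\theta,i)$ *blocked* if $\theta$ is the first or the last point of $\Gamma$ on its line in direction $\lambda^i$. There are at most $32K^2|\Theta|/\mu$ blocked pairs. A member of $\Gamma$ that is not interior belongs to more than $k-K/2\ge2K/5$ of them. The number of such members is at most $80K|\Theta|/\mu=|\Theta|/32$. □
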